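# The Cost of Continuous Layers in Canonicalized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A canonicalized model can be continuous even though its first step, the choice of an orbit representative, is not. We ask whether such a model can be rebuilt from continuous layers without a large increase in size. For the standard canonicalization schemes, it cannot. We exhibit a continuous model, consisting of lexicographic sorting of $n$ points and a network with $O(n)$ neurons, whose exact computation by continuous layers takes at least $n!/2$ neurons. The bound is unconditional. It allows any depth, any real weights, and any piecewise smooth activations, and it is tight up to a factor $O(n)$. For vector-valued models, it is tight up to an absolute constant. Exponential bounds persist at every finite order of end-to-end smoothness, for almost all weights in a natural architecture, and for every canonicalization of point clouds with a convex fundamental domain. On unbounded inputs, they also hold for approximating gradients. Finally, we construct a polynomial-time canonicalization of point clouds under which every continuous model can be rebuilt with polynomial overhead. The cost is therefore a property of the scheme and is not forced by the symmetry.

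## 1 INTRODUCTION

Canonicalization makes a model invariant by replacing each input $x$ with a representative $\pi(x)$ of its orbit and then applying a base function $f$ (Kaba et al., 2023). It is attractive because $f$ is evaluated once, whereas group averaging evaluates $f$ once per group element. Its drawback is that, for many groups of interest, no choice of $\pi$ is continuous (Dym et al., 2024).

Tahmasebi and Jegelka (2025) observed that the composition $f\circ\pi$ may be continuous, or even differentiable, despite the jumps of $\pi$. They characterized the base functions for which this happens. Their criterion involves the set $\Pi(x)$ of limiting values of $\pi$ near $x$: the base function must take the same value at all of them.

This leaves two possible meanings of a continuous invariant model. One is a continuous function that is computed through a discontinuous step. The other is a network in which every layer is continuous, as in architectures built from message passing, attention, and pooling. It is natural to suspect that the two are interchangeable, since a jump that cancels in the output seems to play no role. This paper tests that suspicion.

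Consider $n$ points $(t_j,y_j)$ in the plane. Let $(t_{(j)},y_{(j)})$ be the $j$-th point in lexicographic order, and set

$$
F(x)=\min_{1\le j<n}\big(t_{(j+1)}-t_{(j)}\big)\cdot\log\Big(1+\exp\sum_{j=1}^n j\,y_{(j)}\Big).\tag{1}
$$

The second factor jumps only where the first one vanishes, so $F$ is locally Lipschitz. It can be evaluated in $O(n\log n)$ operations. We prove that a network of continuous, piecewise smooth neurons that equals $F$ near the origin has at least $n!/2$ neurons.

The reason is as follows. When all the $t_j$ coincide, the function (1) has $n!$ one-sided derivatives, one for each way of breaking the tie. As the $y_j$ vary, these derivatives satisfy no polynomial relation. In a network, all one-sided derivatives at a point are piecewise polynomial functions of just two numbers per neuron, its left and right slopes. Hence the network needs a neuron for every two orderings.

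Our contributions are the following.

- **A lower bound from the sets $\Pi(x)$** (Theorem 1). For lexicographic sorting, sign canonicalization, and reduction modulo $\mathbb Z^d$, continuous layers cost a factor of order $n!$, $2^n$, and $2^d$, respectively. Theorem 2 gives matching upper bounds. Requiring the model to be $C^k$ changes the lower bound only by a polynomial factor.
- **All convex schemes** (Theorem 3). Every canonicalization of point clouds with a convex fundamental domain has an exponential cost. This includes optimal assignment to a template.
- **A scheme with polynomial cost** (Theorem 4). For $n$ points in $\mathbb R^d$, there is a polynomial-time scheme whose continuous models can all be rebuilt from $O(dn^2)$ copies of the base network.
- **Approximate gradients** (Theorem 5). For an explicit Lipschitz model, matching the gradient everywhere to inverse-polynomial accuracy takes $\Omega(\sqrt{n!})$ neurons.

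## 2 RELATED WORK

The end-to-end viewpoint and the sets $\Pi(x)$ come from Tahmasebi and Jegelka (2025), who also study the three standard schemes above. They ask which base functions yield regular models, while we ask how expensive those models are for other architectures. Dym et al. (2024) prove that continuous canonicalization is impossible for point clouds. They also show that the only unweighted frame (Puny et al., 2022) preserving continuity for permutations is the full group. These results restrict operators that act on all base functions. They do not bound the size of a network designed for one given function. Sorting along several directions, which we use in Theorem 4, appears in their weighted frames and in the embeddings of Balan et al. (2022).

Hertrich and Sering (2024) asked whether some efficiently computable continuous function has no small branch-free network, in the setting of piecewise linear functions and ReLU networks; see also Hertrich and Loho (2024). Recent progress there points the other way: the optimal value over any family of integral polytopes with polynomial-time optimization has polynomial-size exact ReLU networks (*Virtual extended formulations from efficient optimization*, 2026). The exponential lower bounds we know for standard networks restrict the depth (Telgarsky, 2016; Krishnan and Mossel, 2026; Safran, 2026) or the signs of the weights (Hertrich and Loho, 2024). Our bounds have neither restriction, and our hard functions are not piecewise linear.

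The ingredients of our proofs are classical. Counting Taylor coefficients to obstruct superpositions goes back to Ostrowski (1920), and transcendence degree is a standard tool in algebraic complexity (Bürgisser et al., 1997). Propagating one-sided derivatives through a program is the piecewise linearization of Griewank (2013). Fefferman (1994) used complex singularities of activations to identify networks. The upper bound uses a minimum formula in the manner of McShane (1934), and Theorem 5 uses the sign-pattern argument of Goldberg and Jerrum (1995). To our knowledge, what is new is to apply such counting to the exponentially many branches that meet at a single critical point of a canonicalization.

## 3 PROBLEM STATEMENT

### 3.1 Preliminaries

Let $\mathcal X=\mathbb R^D$. The group $G$ is either a finite group of orthogonal maps or the group $\mathbb Z^D$ of integer translations. A *scheme* is a map $\pi:\mathcal X\to\mathcal X$ with $\pi(x)\in Gx$ and $\pi(gx)=\pi(x)$ for all $g$ and $x$. A base function $f:\mathcal X\to\mathbb R^q$ defines the *canonicalized model* $F=f\circ\pi$.

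Let $\Pi(x)$ be the set of all limits of $\pi(\xi_i)$ along sequences $\xi_i\to x$. If both $f$ and $F$ are continuous, then passing to the limit gives

$$
F(x)=f(\hat x)\qquad\text{for all }\hat x\in\Pi(x).\tag{2}
$$

This is one direction of Theorem 1 of Tahmasebi and Jegelka (2025).

**Definition 1** (Networks). An *activation* is a continuous function $\rho$ on an open subset of $\mathbb R$ such that, for each $a$ in its domain, $\rho$ is $C^\infty$ on $[a-\epsilon,a]$ and on $[a,a+\epsilon]$ for some $\epsilon>0$. A *network with $N$ neurons* on an open set $U\subseteq\mathcal X$ computes

$$
z_j=\rho_j\big(A_j(x,z_1,\dots,z_{j-1})\big),\qquad j=1,\dots,N,
$$

and outputs an affine function of $(x,z_1,\dots,z_N)$. Each $\rho_j$ is an activation, and each $A_j$ is an affine map whose value lies in the domain of $\rho_j$ for all $x\in U$. Base networks are assumed to be defined on all of $\mathcal X$.

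Depth, weights, and skip connections are unrestricted, and each neuron may have its own activation. Writing $a_+=\max(a,0)$, we have

$$
\min(a,b)=a-(a-b)_+,\qquad ab=\tfrac14\big((a+b)^2-(a-b)^2\big).
$$

Thus a minimum costs one neuron and a product costs two. Max pooling, scalar sorting, softmax attention, and normalization with a strictly positive denominator all fit the definition, at a constant number of neurons per operation. Division by a quantity that can vanish does not fit it. Every network is locally Lipschitz.

### 3.2 Removing the Projection

Two examples show what is at stake. In both, a point $(t,y)\in\mathbb R^2$ is canonicalized by choosing its sign so that $t\ge0$.

**Example 1** (One sign). The base function $t\,\phi(y)$ gives the model $t_+\phi(y)+(-t)_+\phi(-y)$. Two copies of $\phi$ replace the projection.

**Example 2** (Many signs). Canonicalize $n$ points independently. Repeating Example 1 would use $2^n$ copies of the base network, but this can be wasteful. The base function $\prod_j t_j\cdot\exp(\sum_j y_j)$ gives the model

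$$
\prod_{j=1}^n\Big((t_j)_+e^{y_j}+(-t_j)_+e^{-y_j}\Big),
$$

which needs only $O(n)$ neurons, although $2^n$ different branches meet at $t=0$.

Counting branches therefore does not prove a lower bound. Our question is:

> If $f$ is a small network and $f\circ\pi$ is continuous, how many neurons does a network need to compute $f\circ\pi$? How does the answer depend on $\pi$?

## 4 MAIN RESULTS

### 4.1 Preliminaries

**Definition 2** (Cells and multiplicity). A *cell* of $\pi$ is a nonempty open polyhedron $\Omega=\{\ell_1>0,\dots,\ell_p>0\}$, with each $\ell_j$ affine, on which $\pi$ is the identity. It has *multiplicity at least $M$* in an open set $U$ if $U$ contains a segment of positive length such that the orbit of each point of the segment meets $\overline\Omega$ in at least $M$ points.

If $gx\in\overline\Omega$, choose points $\xi_i\in\Omega$ tending to $gx$. Then $g^{-1}\xi_i\to x$ and $\pi(g^{-1}\xi_i)=\xi_i$. Hence

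$$
Gx\cap\overline\Omega\subseteq\Pi(x),\tag{3}
$$

and multiplicity is a lower bound on $|\Pi(x)|$ along a segment.

A simple way to obtain a regular model is to multiply an arbitrary network by a function that vanishes on the boundary, as is done for boundary value problems (Lagaris et al., 1998). For $k\ge0$, define the *envelopes*

$$
\lambda_{\rm Lip}=\big(\min_j\ell_j\big)_+,\qquad \lambda_k=\prod_{j=1}^p(\ell_j)_+^{\,k+1}.
$$

They take at most $p$ and $3p$ neurons, respectively.

**Proposition 1.** *Let $\phi$ be smooth. Then $(\lambda_{\rm Lip}\phi)\circ\pi$ is locally Lipschitz, and $(\lambda_k\phi)\circ\pi$ is $C^k$.*

The proof is in Appendix A.

### 4.2 Size Bounds

Let $\operatorname{sp}(z)=\log(1+e^z)$ be the softplus activation, applied coordinatewise. Consider a network with one hidden layer,

$$
\phi(x)=A\operatorname{sp}(Wx+b),\qquad A\in\mathbb R^{q\times h},\quad W\in\mathbb R^{h\times D},\quad b\in\mathbb R^h,\quad h\ge q.
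$$

For either envelope $\lambda$, the base function $\lambda\phi$ has at most $h+2q+3p$ neurons.

**Theorem 1** (Lower bound). *Let $\Omega$ be a cell with $p$ inequalities and multiplicity at least $M\ge2$ in $U$. For almost every $(A,W,b)$, every network that equals $(\lambda\phi)\circ\pi$ on $U$ has $N$ neurons with*

$$
N\ge\frac{qM}{2}\quad\text{if }\lambda=\lambda_{\rm Lip},\qquad\qquad N\ge\frac{qM}{2(k+1)p}\quad\text{if }\lambda=\lambda_k.
$$

The proof is in Appendix B.

*Remark 1.* No finite order of smoothness removes the obstruction. Analyticity does: if $f$ and $f\circ\pi$ are both real analytic, they agree on $\Omega$ and hence everywhere, so the projection can simply be deleted.

The next result applies to all continuous models, whether or not they use an envelope.

**Theorem 2** (Upper bound). *Let $\Omega$ be a cell with $p$ inequalities such that $\pi(\mathcal X)\subseteq\overline\Omega$. Let $B$ be a closed cube, and let $m$ be the number of $g\in G$ for which $gB$ meets $\overline\Omega$. If $f$ is a network with $s$ neurons and $q$ outputs and $f\circ\pi$ is continuous, then a network with at most $m(s+q+p)$ neurons equals $f\circ\pi$ on $B$.*

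The proof is in Appendix C.

### 4.3 Dependence on the Scheme

We now let $S_n$ permute the columns $x_1,\dots,x_n$ of a point cloud $x\in\mathbb R^{d\times n}$, with $n,d\ge2$. Call a scheme *convex* if there is an open convex set $C$ such that $\pi$ is the identity on $C$ and $\pi(\mathcal X)\subseteq\overline C$.

**Theorem 3** (Convex schemes are expensive). *Every convex scheme for point clouds has a cell with at most $2dn+\lfloor n/2\rfloor$ inequalities and multiplicity at least $2^{\lfloor n/2\rfloor}$. Consequently, there is a scalar base network with $O(dn)$ neurons whose model is locally Lipschitz and needs at least $2^{\lfloor n/2\rfloor-1}$ neurons. For each $k$, there is also one with $O(dn)$ neurons whose model is $C^k$ and needs $\Omega\big(2^{n/2}/((k+1)dn)\big)$ neurons.*

The proof is in Appendix D.

Without convexity, the cost can be polynomial. Put $m=(d-1)\binom n2+1$, and fix unit vectors $a_1,\dots,a_m\in\mathbb R^d$, any $d$ of which are linearly independent. For a small $\eta>0$, define the *margin* of direction $j$ by

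$$
\gamma_j(x)=\min_{i<i'}\Big(|\langle a_j,x_i-x_{i'}\rangle|-\eta\|x_i-x_{i'}\|_\infty\Big).\tag{4}
$$

Given positive weights $\omega_1,\dots,\omega_m$, let $j(x)$ be the least index maximizing $\omega_j\gamma_j(x)$. The scheme $\pi^*$ sorts the columns of $x$ by their inner products with $a_{j(x)}$.

**Theorem 4** (A scheme with polynomial cost). *For sufficiently small $\eta$ and almost every $\omega$ near $(1,\dots,1)$, the map $\pi^*$ is a well-defined scheme. It is computable in $O(d^2n^4)$ arithmetic operations and comparisons, and $|\Pi(x)|\le m$ for all $x$. If $f$ is a network with $s$ neurons and $q$ outputs and $f\circ\pi^*$ is continuous, then on each closed cube $f\circ\pi^*$ is computed by a network with at most*

$$
m(s+q)+O(d^2n^4)
$$

*neurons.*

The proof is in Appendix E.

*Remark 2.* Theorem 4 does not hold merely because $\pi^*$ has few continuous models. The function

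$$
\lambda^*(x)=\sum_{j=1}^m\Big(\min\Big\{\omega_j\gamma_j(x)-\max_{i\ne j}\omega_i\gamma_i(x),\ \min_{l<n}\langle a_j,x_{l+1}-x_l\rangle\Big\}\Big)_+
$$

is a polynomial-size envelope. The scheme is the identity on $\{\lambda^*>0\}$, and Appendix E shows that the permuted copies of this set are dense. Thus $(\lambda^*\phi)\circ\pi^*=\sum_{\sigma\in S_n}(\lambda^*\phi)\circ\sigma$ is continuous for every continuous $\phi$.

### 4.4 Approximating Gradients

When a model represents an energy, its gradient is the quantity of interest. Let $\pi$ be lexicographic sorting on $\mathbb R^{d\times n}$ with $n,d\ge2$, and let $t$ and $y$ be the first two rows of $x$. Consider the base function

$$
f(x)=\min\Big\{1,\ \big(\min_{j<n}(t_{j+1}-t_j)\big)_+\Big\}\cdot\varphi\Big(\sum_j j\,y_j\Big),\qquad \varphi(u)=\cos\big((1+u^2)^{1/4}\big).
$$

It has $O(n)$ neurons. The model $F=f\circ\pi$ is globally Lipschitz, by Appendix A and the boundedness of $\varphi$ and $\varphi'$.

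**Theorem 5** (Gradients). *If a network $H$ on $\mathbb R^{d\times n}$ satisfies $\|\nabla H-\nabla F\|_2\le\frac12n^{-3/2}$ almost everywhere, then it has at least $\sqrt{n!/2}-\log_2(8e\,n!)$ neurons.*

The proof is in Appendix F.

*Remark 3.* Theorem 5 uses arbitrarily large inputs, whereas Theorem 1 is local. Neither theorem concerns uniform approximation of function values. No such bound should be expected on a cube, since efficiently computable Lipschitz functions can be approximated there by small piecewise linear circuits (Fearnley et al., 2022).

## 5 EXAMPLES AND APPLICATIONS

In this section, $B$ is the unit cube centered at the origin. In the point cloud examples, $d\ge2$, and $t$ and $y$ denote the first two rows of the input.

### 5.1 Lexicographic Sorting

The set $\Omega=\{t_1<\dots<t_n\}$ is a cell with $p=n-1$. Take the clouds with $y=r(1,\dots,n)$ and all other rows zero, for small $r>0$. Each has $n!$ distinct permutations, and all of them lie in $\overline\Omega$. Hence $M=n!$, and also $m=n!$ in Theorem 2.

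With $h=q\ge p$ and the envelope $\lambda_{\rm Lip}$, the base network has at most $4q$ neurons. For almost all weights, the smallest network computing the model on $B$ therefore has size

$$
\tfrac12\,q\,n!\ \le\ N\ \le\ 6\,q\,n!.
$$

Up to a constant, removing the projection costs as much as group averaging. Appendix B also verifies the bound $N\ge n!/2$ for the explicit model (1).

### 5.2 Sign Invariance

Let $\{\pm1\}^n$ flip the signs of the columns independently, and make the first nonzero entry of each column positive. The cell $\Omega=\{t_1>0,\dots,t_n>0\}$ has $p=n$, and the segment of Section 5.1 gives $M=m=2^n$. Under the same choices of $h$, $q$, and envelope,

$$
2^{n-1}q\le N\le 6\cdot 2^nq.
$$

The saving in Example 2 is thus special to the exponential function.

### 5.3 Tori

Let $\pi(x)=x-\lfloor x\rfloor$ on $\mathbb R^d$, with $d\ge2$. The cell $(0,1)^d$ has $p=2d$. For $0<r<1/2$, the orbit of $(0,\dots,0,r)$ meets the closed cell in $2^{d-1}$ points, while $m=2^d$. Under the same choices,

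$$
2^{d-2}q\le N\le 6\cdot2^dq.
$$

### 5.4 Template Alignment

Fix a cloud $z$ with distinct columns. Let $\pi(x)$ maximize $\langle\sigma x,z\rangle$ over $\sigma\in S_n$, with ties broken by a rule that depends only on the orbit. This is a linear assignment problem, and its optimal value is the max filter of Cahill et al. (2022). The scheme is convex, with

$$
C=\{x:\langle x,z\rangle>\langle\sigma x,z\rangle\text{ for all }\sigma\ne e\}.
$$

By Theorem 3, no choice of template avoids an exponential cost.

## 6 CONCLUSION AND FUTURE DIRECTIONS

A jump that cancels in the output of a model can still save an exponential amount of computation. For the standard schemes, the saving is given, up to a constant, by the size of the sets $\Pi(x)$. The sets that make end-to-end continuity hard to enforce thus also make continuous canonicalized models hard to imitate. For point clouds, convex schemes always produce an exponential gap, and a suitable nonconvex scheme produces at most a polynomial one.

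Several questions remain. We do not know the smallest overhead attainable by a scheme for point clouds. Our argument does not treat models that are $C^\infty$ but not analytic. It would also be useful to know whether a version of Theorem 5 holds on a bounded domain with moderate weights.

# Supplementary Materials

## A Proof of Proposition 1

*Proof.* If $x$ and $gx$ both lie in $\Omega$, then $x=\pi(x)=\pi(gx)=gx$. So if $\Omega$ meets $g^{-1}\Omega$, the affine map $g$ fixes a nonempty open set and is the identity. The translates of $\Omega$ are therefore pairwise disjoint.

They are also locally finite. This is clear for finite $G$. For $G=\mathbb Z^D$, disjointness bounds the volume of $\Omega$ by one, and a nonempty open convex set of finite volume is bounded.

Suppose $f$ vanishes outside $\Omega$. For each $x$, at most one $g$ satisfies $gx\in\Omega$, and in that case $\pi(x)=gx$. If there is no such $g$, then $f$ vanishes on the orbit of $x$. Hence

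$$
f\circ\pi=\sum_{g\in G}f\circ g,
$$

and the sum is locally finite. The claim follows because $\lambda_{\rm Lip}\phi$ is locally Lipschitz and $\lambda_k\phi$ is $C^k$. ∎

## B Proof of Theorem 1

We first bound how many independent one-sided Taylor coefficients a network can have. Fix a network $H$ with $N$ neurons on $U$, and an integer $K\ge1$. For $x\in U$, let $\theta(x)\in\mathbb R^{2KN}$ list the left and right Taylor coefficients, of orders $1,\dots,K$, of each $\rho_j$ at the argument it receives on input $x$.

**Lemma 1.** *For each $v\in\mathcal X$ and $\varepsilon\in\{+,-\}^N$, there are polynomial maps $Q_{v,\varepsilon,1},\dots,Q_{v,\varepsilon,K}$, independent of $x$, with the following property. For every $x\in U$, there is an $\varepsilon$ such that, as $\tau\downarrow0$,*

$$
H(x+\tau v)=H(x)+\sum_{\kappa=1}^KQ_{v,\varepsilon,\kappa}(\theta(x))\,\tau^\kappa+O(\tau^{K+1}).
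$$

*Proof.* We prove the same statement for $z_1,\dots,z_N$ by induction, choosing $\varepsilon_j$ at step $j$. By the induction hypothesis, the argument of $\rho_j$ changes by

$$
\Delta(\tau)=\sum_{\kappa=1}^K\alpha_\kappa\tau^\kappa+O(\tau^{K+1}).
$$

Each $\alpha_\kappa$ is a polynomial in $\theta(x)$ determined by $v$ and $\varepsilon_1,\dots,\varepsilon_{j-1}$.

Suppose some $\alpha_\kappa$ is nonzero at $\theta(x)$, and let $\varepsilon_j$ be the sign of the first such coefficient. Then $\Delta(\tau)$ has this sign for small $\tau>0$. Substitute $\Delta$ into the Taylor expansion of $\rho_j$ on that side. The resulting coefficients of $\tau,\dots,\tau^K$ are polynomials in the $\alpha_\kappa$ and the entries of $\theta(x)$.

If all the $\alpha_\kappa$ vanish, then $z_j$ changes by $O(\tau^{K+1})$, because $\rho_j$ is locally Lipschitz. The same formal substitution gives zero coefficients, so it is correct with either sign.

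Finally, the output is affine in $(x,z)$. ∎

**Lemma 2.** *Let $x(r)\in U$ for $r$ in an interval $I$. Suppose each of $J_1(r),\dots,J_R(r)$ is a one-sided Taylor coefficient of $H$ at $x(r)$. Its order (between $1$ and $K$), output coordinate, and direction do not depend on $r$. If $J_1,\dots,J_R$ are algebraically independent as functions on $I$, then $R\le2KN$.*

*Proof.* By Lemma 1, the vector $J(r)$ lies in the union of the images of finitely many polynomial maps $\mathbb R^{2KN}\to\mathbb R^R$, one for each choice of signs for the directions involved. Suppose $R>2KN$. Then the coordinates of each map are algebraically dependent, so a nonzero polynomial vanishes on its image. The product of these polynomials is a nonzero relation among $J_1,\dots,J_R$, a contradiction. ∎

The next lemma supplies independent functions.

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_R$ be nonconstant real affine functions of $r$. Assume $\zeta_b\ne\nu\zeta_a$ whenever $a\ne b$ and $\nu$ is an odd integer. Then the functions $u_a(r)=\operatorname{sp}(\zeta_a(r))$ are algebraically independent over $\mathbb C(r)$ on every open interval.*

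*Proof.* The entire function $1+e^{\zeta_b(r)}$ has simple zeros, located where $\zeta_b(r)$ is an odd multiple of $\mathrm i\pi$. Let $r_a\in\mathbb C$ solve $\zeta_a(r_a)=\mathrm i\pi$. Write $\zeta_b=\alpha\zeta_a+\beta$ with $\alpha,\beta$ real. Then $\zeta_b(r_a)=\alpha\,\mathrm i\pi+\beta$, which by assumption is an odd multiple of $\mathrm i\pi$ only for $b=a$.

The zeros of all these functions form a closed discrete set. So there is a loop, based in the given interval, that winds once around $r_a$ and around no other zero. Analytic continuation along this loop replaces $u_a$ by $u_a+2\pi\mathrm i$ and leaves every other $u_b$ unchanged.

Suppose $P(r,u_1(r),\dots,u_R(r))=0$ on the interval, where $P$ is a nonzero complex polynomial of least total degree in $u$. Then $P$ involves some variable $u_a$. Continuing the identity along the loop shows that

$$
P(r,u_1,\dots,u_a+2\pi\mathrm i,\dots,u_R)-P(r,u_1,\dots,u_R)
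$$

is also a relation. It is nonzero and has smaller total degree in $u$, a contradiction. ∎

*Proof of Theorem 1.* Write $F=(\lambda\phi)\circ\pi$. The proof has three parts.

**Part 1 (Branches).** Parametrize the segment affinely as $x(r)$, $r\in I$. Only finitely many $g\in G$ send a point of it into $\overline\Omega$. After shrinking $I$ to an open subinterval, each affine function $\ell_j(g\,x(r))$, for these $g$, is positive, negative, or zero throughout $I$.

Fix $r_0\in I$, and choose $g_1,\dots,g_M$ such that the points $g_ix(r_0)$ are distinct and lie in $\overline\Omega$. Then $\hat x_i(r)=g_ix(r)$ lies in $\overline\Omega$ for every $r\in I$. Let $S_i$ be the set of indices $j$ for which $\ell_j(\hat x_i(r))$ vanishes identically.

Each $S_i$ is nonempty. Otherwise $\hat x_i(r_0)\in\Omega$. For $i'\ne i$, the set $g_{i'}g_i^{-1}\Omega$ would then be an open neighborhood of $\hat x_{i'}(r_0)\in\overline\Omega$, so it would meet $\Omega$. This contradicts the disjointness shown in Appendix A.

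**Part 2 (Taylor coefficients).** Fix $o\in\Omega$ and put $e_i=o-\hat x_i(r_0)$. Choose $v_i$ so that $g_i(x+\tau v_i)=g_ix+\tau e_i$ for all $x$ and $\tau$. For $j\in S_i$,

$$
\ell_j(\hat x_i(r)+\tau e_i)=\tau\,\ell_j(o).
$$

The other $\ell_j$ are positive at $\hat x_i(r)$. Hence, for each $r$ and small $\tau>0$, the point $\hat x_i(r)+\tau e_i$ lies in $\Omega$, and

$$
F(x(r)+\tau v_i)=(\lambda\phi)(\hat x_i(r)+\tau e_i)=\tau^{K_i}P_i(r)\,\phi(\hat x_i(r))+O(\tau^{K_i+1}).\tag{5}
$$

For $\lambda_{\rm Lip}$, we have $K_i=1$ and $P_i=\min_{j\in S_i}\ell_j(o)$. For $\lambda_k$, we have $K_i=(k+1)|S_i|$ and

$$
P_i(r)=\prod_{j\in S_i}\ell_j(o)^{k+1}\prod_{j\notin S_i}\ell_j(\hat x_i(r))^{k+1}.
$$

In both cases, $P_i$ is a nonzero polynomial.

**Part 3 (Independence).** Let $w_l$ be the $l$-th row of $W$, and put

$$
\zeta_{l,i}(r)=\langle w_l,\hat x_i(r)\rangle+b_l.
$$

For almost every $W$, these $hM$ functions are nonconstant. Consider an identity $\zeta_{l',i'}=\nu\zeta_{l,i}$ with $(l',i')\ne(l,i)$ and $\nu$ odd. If $l'\ne l$ or $\nu\ne1$, it imposes a nontrivial linear condition involving $b$. Otherwise it forces $w_l$ to be orthogonal to the nonzero vector $\hat x_{i'}(r_0)-\hat x_i(r_0)$. There are countably many such identities, so the hypothesis of Lemma 3 holds for almost every $(W,b)$.

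Almost every $A$ has rank $q$. The $qM$ coordinates of $\phi(\hat x_1(r)),\dots,\phi(\hat x_M(r))$ are then linearly independent linear forms in the functions $\operatorname{sp}(\zeta_{l,i}(r))$. So they are algebraically independent over $\mathbb C(r)$, and they remain so after multiplication by the $P_i(r)$.

By (5), these products are one-sided Taylor coefficients of any network that equals $F$ on $U$. Lemma 2 gives $qM\le2KN$, with $K=1$ for $\lambda_{\rm Lip}$ and $K=(k+1)p$ for $\lambda_k$. ∎

**The model (1).** The proof used only the rank of $A$ and the hypothesis of Lemma 3. Choose $y^0\in(1,2)^n$ such that the numbers $c_\sigma=\sum_jj\,y^0_{\sigma(j)}$, $\sigma\in S_n$, are distinct. This is possible because they are distinct linear forms in $y^0$. Use the segment $t=0$, $y=ry^0$, with $r>0$ small. Then $\zeta_\sigma(r)=c_\sigma r$, and the ratio of two different $c_\sigma$ lies in $(1/2,2)\setminus\{1\}$. Lemma 3 applies, and $N\ge n!/2$.

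## C Proof of Theorem 2

We prove a more general statement, which is used again in Appendix E.

**Lemma 4.** *Let $B$ be a closed cube. Suppose ReLU networks with $T$ neurons in total compute maps $\Phi_j:\mathcal X\to\mathcal X$ and $\nu_j:\mathcal X\to[0,\infty)$, for $j=1,\dots,m$. Assume that the sets $Z_j=\{x\in B:\nu_j(x)=0\}$ cover $B$, and that $\Phi_j(x)\in\Pi(x)$ for $x\in Z_j$. If $f$ has $s$ neurons and $q$ outputs and $F=f\circ\pi$ is continuous, then a network with at most $m(s+q)+T$ neurons equals $F$ on $B$.*

*Proof.* Discard the indices with $Z_j=\emptyset$. We treat one output coordinate at a time.

By (2), $F=f\circ\Phi_j$ on $Z_j$. Let $L$ be a common Lipschitz constant of the functions $f\circ\Phi_j$ on $B$. Each $Z_j$ is a finite union of polytopes. So every segment in $B$ is covered by finitely many closed subsegments, on each of which $F$ is $L$-Lipschitz. Hence $F$ is $L$-Lipschitz on $B$.

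Next, there is a constant $c$ with $\operatorname{dist}(x,Z_j)\le c\,\nu_j(x)$ on $B$. This is trivial if $Z_j=B$. Otherwise, triangulate $B$ so that $\nu_j$ is affine on each simplex, and let $\beta$ be its least positive value at a vertex. In the barycentric coordinates of $x$, the vertices outside $Z_j$ have total weight $\alpha\le\nu_j(x)/\beta$. If the simplex has a vertex in $Z_j$, moving this weight to that vertex gives a point of $Z_j$ within distance $\alpha\operatorname{diam}B$. If it has none, then $\alpha=1$ and the same distance bound holds.

Let $x'$ be a point of $Z_j$ nearest to $x\in B$. Then

$$
F(x)\le F(x')+L\|x-x'\|=f(\Phi_j(x'))+L\|x-x'\|\le f(\Phi_j(x))+2Lc\,\nu_j(x),
$$

with equality throughout when $x\in Z_j$. Since the $Z_j$ cover $B$,

$$
F(x)=\min_j\big(f(\Phi_j(x))+2Lc\,\nu_j(x)\big)\qquad\text{for all }x\in B.
$$

This uses $m$ copies of $f$, the $T$ given neurons, and fewer than $m$ further neurons per output. ∎

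*Proof of Theorem 2.* For each of the $m$ group elements $g$, set $\Phi_g(x)=gx$ and $\nu_g(x)=\sum_j(-\ell_j(gx))_+$. These take $T=mp$ neurons. We have $\nu_g(x)=0$ exactly when $gx\in\overline\Omega$, and then $gx\in\Pi(x)$ by (3). The zero sets cover $B$ because $\pi(\mathcal X)\subseteq\overline\Omega$. Now apply Lemma 4. ∎

## D Proof of Theorem 3

*Proof.* Put $\kappa=\lfloor n/2\rfloor$.

**Part 1 (Separating transpositions).** Let $\sigma$ be the transposition of $i$ and $j$. As in Appendix A, the open convex sets $C$ and $\sigma C$ are disjoint. So some affine function $\ell$ is positive on $C$ and negative on $\sigma C$. Then $\ell-\ell\circ\sigma$ is positive on $C$, and it has the form $\langle a_{ij},x_j-x_i\rangle$ with $a_{ij}\ne0$.

Choose $a\in\mathbb R^d$ that is orthogonal to none of the $a_{ij}$. Some permutation of the cloud $(a,2a,\dots,na)$ lies in $\overline C$. After relabeling the columns, we may assume this cloud itself does. Then $\langle a_{ij},a\rangle>0$ for all $i<j$. Consequently,

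$$
(s_1a,\dots,s_na)\in\overline C\quad\Longrightarrow\quad s_1\le\dots\le s_n.\tag{6}
$$

**Part 2 (A cell).** Let $x^0$ be the cloud with columns $x^0_i=\lceil i/2\rceil a$. Its stabilizer $G_0$ is generated by the transpositions $(2i-1,2i)$ for $i\le\kappa$. By (6), $\sigma x^0\notin\overline C$ for $\sigma\notin G_0$. So there is an open cube $V$ centered at $x^0$ such that $\sigma V\cap\overline C=\emptyset$ for all $\sigma\notin G_0$. This cube is $G_0$-invariant. Define

$$
\ell_i(x)=\langle a_{2i-1,2i},\,x_{2i}-x_{2i-1}\rangle,\qquad \Omega=V\cap\{\ell_1>0,\dots,\ell_\kappa>0\}.
$$

The set $\Omega$ is nonempty and is defined by $2dn+\kappa$ inequalities.

For $x\in\Omega$, write $\pi(x)=\sigma x$. Since $\sigma x\in\overline C$, we have $\sigma\in G_0$ and $\ell_i(\sigma x)\ge0$ for all $i$. Swapping the $i$-th pair reverses the sign of $\ell_i$, so $\sigma$ is the identity. Thus $\Omega$ is a cell.

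**Part 3 (Multiplicity).** As $d\ge2$, there are nonzero vectors $b_i$ orthogonal to $a_{2i-1,2i}$. Let $x(r)$ be obtained from $x^0$ by adding $rb_i$ to column $2i$, for each $i\le\kappa$. For small $r>0$, the $2^\kappa$ points of $G_0x(r)$ are distinct, lie in $V$, and satisfy $\ell_1=\dots=\ell_\kappa=0$. They therefore lie in $\overline\Omega$.

The remaining claims follow from Proposition 1 and Theorem 1 with $h=q=1$. ∎

## E Proof of Theorem 4

*Proof.* Write $\delta_j(z)=|\langle a_j,z\rangle|-\eta\|z\|_\infty$, so that $\gamma_j(x)=\min_{i<i'}\delta_j(x_i-x_{i'})$.

**Part 1 (The scheme is well defined).** For any $d$ of the indices, the maximum of $|\langle a_j,z\rangle|$ over them is a norm in $z$. So for sufficiently small $\eta\in(0,1)$, each $z\ne0$ satisfies $\delta_j(z)\le0$ for at most $d-1$ indices $j$.

A cloud has $\binom n2$ pairs of columns, and $m>(d-1)\binom n2$. Hence some $\delta_j$ is positive on all its nonzero column differences. It follows that $\max_j\omega_j\gamma_j(x)$ is positive if the columns of $x$ are distinct, and is zero otherwise.

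In particular, $\gamma_{j(x)}(x)\ge0$. Two columns with the same inner product with $a_{j(x)}$ are therefore equal, and the sorted cloud is unambiguous. The margins are permutation invariant, so $\pi^*$ is a scheme. Evaluating (4) for all $j$ takes $O(mdn^2)=O(d^2n^4)$ operations.

**Part 2 (Continuous branches).** Let $e_c$ be the $c$-th coordinate vector of $\mathbb R^d$, and let $\operatorname{sort}$ denote sorting of a real vector. Define $\Phi_j(x)$ to be the matrix whose $c$-th row is

$$
\eta^{-1}\Big(\operatorname{sort}\big((a_j+\eta e_c)^{\mathsf T}x\big)-\operatorname{sort}\big(a_j^{\mathsf T}x\big)\Big).
$$

If $\delta_j(z)\ge0$ and $\langle a_j,z\rangle\ge0$, then $\langle a_j+\eta e_c,z\rangle\ge0$. So when $\gamma_j(x)\ge0$, one permutation sorts both vectors, and $\Phi_j(x)$ is the cloud $x$ sorted along $a_j$.

Thus $\pi^*(x)=\Phi_{j(x)}(x)$. Since each $\Phi_j$ is continuous, $\Pi(x)\subseteq\{\Phi_1(x),\dots,\Phi_m(x)\}$.

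Put $\nu_j=\max_i\omega_i\gamma_i-\omega_j\gamma_j$. These functions are nonnegative, and their zero sets cover $\mathcal X$. A scalar sort takes at most $\binom n2$ ReLU neurons. So all the $\Phi_j$ and $\nu_j$ together take $T=O(mdn^2)$ neurons.

To apply Lemma 4, it remains to show that $\nu_j(x)=0$ implies $\Phi_j(x)\in\Pi(x)$. By continuity of $\Phi_j$, it suffices to prove the following claim.

*Claim.* If $\nu_j(x)=0$, then $x$ is a limit of clouds with distinct columns for which $j$ is the unique maximizer of $\omega_i\gamma_i$.

**Part 3 (Distinct columns).** Partition $\mathcal X$ into finitely many relatively open polyhedral cones, on each of which every $\gamma_i$ is linear. For such a cone $\Gamma$ and a set $S$ of indices, extend $(\gamma_i)_{i\in S}$ linearly to $\operatorname{span}\Gamma$. Let $V_{\Gamma,S}\subseteq\mathbb R^S$ be the image of this linear map. Choose $\omega$ so that

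$$
(1/\omega_i)_{i\in S}\notin V_{\Gamma,S}\qquad\text{whenever }V_{\Gamma,S}\ne\mathbb R^S.
$$

This excludes only a null set of weights.

Let $x\in\Gamma$ have distinct columns, and let $S\ni j$ be its set of maximizers. The maximum is positive, so $(\gamma_i(x))_{i\in S}$ is a positive multiple of $(1/\omega_i)_{i\in S}$. Hence $V_{\Gamma,S}=\mathbb R^S$. We can therefore move $x$ slightly within $\Gamma$ so that $\gamma_j$ increases while $\gamma_i$ stays fixed for $i\in S\setminus\{j\}$. For a small enough move, the columns stay distinct and $j$ is the unique maximizer.

**Part 4 (Repeated columns).** For $i\ne j$, we have $|\langle a_i,a_j\rangle|<1$, and so $\delta_i(a_j)<\delta_j(a_j)$. Take $\omega$ close enough to $(1,\dots,1)$ that

$$
\omega_i\delta_i(a_j)<\omega_j\delta_j(a_j)\qquad\text{for all }i\ne j.\tag{7}
$$

Also, $\delta_j(a_j)>0$ because $\eta<1$.

Let $x$ have a repeated column, with $\nu_j(x)=0$. Then $\gamma_j(x)=0$. First apply the map $z\mapsto z+\epsilon\langle a_j,z\rangle a_j$ to every column, for a small $\epsilon>0$. A nonzero column difference $z$ has $\delta_j(z)\ge0$, hence $\langle a_j,z\rangle\ne0$. Its image $z'$ satisfies

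$$
\delta_j(z')\ge\delta_j(z)+\epsilon(1-\eta)|\langle a_j,z\rangle|>0.
$$

Next, within each group of equal columns, add $0,\ \epsilon'a_j,\ 2\epsilon'a_j,\dots$ to the successive columns. Call the resulting cloud $x'$. If $\epsilon'>0$ is small enough in terms of $\epsilon$, the columns of $x'$ are distinct, and the minimum defining $\gamma_j(x')$ is attained at a difference $\epsilon'a_j$. Therefore

$$
\gamma_j(x')=\epsilon'\delta_j(a_j),\qquad \gamma_i(x')\le\epsilon'\delta_i(a_j)\quad\text{for }i\ne j.
$$

By (7), $j$ is the unique maximizer at $x'$. Letting $\epsilon$ and $\epsilon'$ tend to zero proves the claim.

Lemma 4 now gives the size bound. The claim also gives the density stated in Remark 2. ∎

## F Proof of Theorem 5

*Proof.* Put $M=n!$, and write $\sigma x=(x_{\sigma(1)},\dots,x_{\sigma(n)})$.

**Part 1 (All sign patterns occur).** Choose $y^0\in\mathbb R^n$ such that the numbers $e_\sigma=\sum_jj\,y^0_{\sigma(j)}$ are distinct. Adding a constant to all entries of $y^0$ replaces them by $c_\sigma=e_\sigma+T$, for any prescribed $T$.

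We can choose $T$ so that the $c_\sigma$ are positive and their square roots are linearly independent over $\mathbb Q$. To see this, take a nonzero rational vector $\alpha$, and let $e_*$ be the least $e_\sigma$ with $\alpha_\sigma\ne0$. The function

$$
T\mapsto\sum_{\sigma:\,\alpha_\sigma\ne0}\alpha_\sigma\sqrt{e_\sigma+T}
$$

is analytic for $T>-e_*$, and its derivative is unbounded as $T\downarrow-e_*$. So it is not identically zero and has only countably many zeros. There are countably many $\alpha$, so a suitable $T$ exists. Shift $y^0$ accordingly.

Let $x(r)$ have second row $r^2y^0$ and all other rows zero. Let $v_\sigma$ be such that $\sigma v_\sigma$ has first row $(1,\dots,n)$ and all other rows zero. Then $\|v_\sigma\|_2\le n^{3/2}$, and for $0\le\tau\le1$,

$$
F(x(r)+\tau v_\sigma)=\tau\,\varphi(c_\sigma r^2).
$$

As $r\to\infty$, we have $\varphi(c_\sigma r^2)=\cos(r\sqrt{c_\sigma})+o(1)$. Kronecker's theorem states that a line whose direction has rationally independent coordinates is dense in the torus, and the same holds for each of its half-lines. Hence every vector in $\{\pm1\}^M$ is within $1/4$, in each coordinate, of $(\varphi(c_\sigma r^2))_\sigma$ for some $r$.

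The function $H-F$ is locally Lipschitz, so the gradient bound makes it $\frac12n^{-3/2}$-Lipschitz. The one-sided derivatives of $H$ and $F$ along $v_\sigma$ therefore differ by at most $1/2$. Thus the $M$ one-sided derivatives of $H$ at $x(r)$ realize all $2^M$ sign patterns as $r$ varies. In particular, $H$ is not affine, so it has $N\ge1$ neurons.

**Part 2 (Counting sign patterns).** Apply the proof of Lemma 1 with $K=1$. Given $\sigma$ and the signs $\varepsilon_1,\dots,\varepsilon_{j-1}$, the derivative along $v_\sigma$ of the argument of $\rho_j$ is a polynomial of degree at most $j-1$ in $\theta\in\mathbb R^{2N}$. Given all $N$ signs, the derivative of the output is a polynomial of degree at most $N$. Altogether, there are at most $M2^{N+1}$ such polynomials.

The signs of these polynomials at $\theta(x)$ determine the $\varepsilon_j$ one after another, with $\varepsilon_j=+$ when the relevant polynomial vanishes. They therefore determine the signs of all $M$ output derivatives.

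We use the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995): $P$ real polynomials of degree at most $\Delta$ in $\nu\le P$ variables take at most $(8e\Delta P/\nu)^\nu$ sign patterns in $\{-,0,+\}^P$. With $P=M2^{N+1}$, $\Delta=N$, and $\nu=2N$, this gives

$$
2^M\le\big(8eM2^N\big)^{2N}.
$$

Taking logarithms,

$$
M\le2N\big(N+\log_2(8eM)\big)\le2\big(N+\log_2(8eM)\big)^2.
$$

Hence $N\ge\sqrt{M/2}-\log_2(8eM)$. ∎
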